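# Cooperative Learning in Adversarial MDPs via Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ agents that learn together in an episodic Markov decision process with unknown transitions, adversarial costs and bandit feedback, when agents that act alike share the same random outcome. Lancewicki, Rosenberg and Mansour showed that cooperation helps over $K$ episodes if there are at least $\sqrt K$ agents, and asked for the optimal regret for general $m$. We treat the teammates' trajectories as side observations on a feedback graph over state-action pairs and bound the regret by a parameter of that graph. With $S$ states, $A$ actions and horizon $H$, every agent obtains expected regret $\widetilde O\big(H^{9/4}\sqrt{S(1+A/m)K}\big)$, with no lower-order terms. The dependence on $m$, $S$, $A$ and $K$ is optimal up to logarithms, while a polynomial gap in $H$ remains. Our algorithm never estimates the transitions. It obtains the importance weights of each episode by rejection sampling from the episodes that follow.

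## 1 Introduction

Agents that face the same environment can share their experience. If their trajectories are independent, $m$ agents collect $m$ times as much data. Often, however, the randomness belongs to the environment: vehicles that enter a road together meet the same traffic. Lancewicki et al. [10] call this *non-fresh randomness*. A team that follows one deterministic policy then sees no more than a single agent does.

When costs are stochastic, the team can spread out over the actions that it has not yet eliminated. When costs are adversarial, no action can be eliminated. For adversarial costs and unknown transitions, the algorithm of [10] needs at least $\sqrt K$ agents, so its guarantee does not cover a fixed team over a long run. Its authors leave the following question open.

> *With adversarial costs, unknown transitions and non-fresh randomness, what is the optimal regret for a general number of agents?*

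We state our results in the language of Dann et al. [4] for reinforcement learning (RL) with feedback graphs. They separate the probability of *visiting* a state-action pair from the probability of *observing* it. Regret is governed by the sum of the ratios of the two, which can be far smaller than the number of pairs. A team creates such a graph. When an agent reaches a state, the teammates who arrive with it reveal the outcomes of other actions. We show that the ratios at each state sum to $O(1+A/m)$, however the agents' transitions are correlated.

This graph depends on the policy, and its edges disappear when the policy is deterministic. An analysis based on cumulative observation counts, like that of [4], can therefore pay for all $A$ actions, one after another. We need a learner whose regret depends only on the ratios of the *current* policy. Such a learner must divide by the current observation probabilities, which depend on the unknown transitions.

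We estimate their reciprocals from the future. If the policy moves slowly, later trajectories can be thinned so that they look like samples from the current policy. The waiting time until a thinned trajectory reveals a pair is then a nearly unbiased importance weight. It arrives late, but the delay costs about as much as the variance of the weight.

Section 4 proves a regret bound for general graphs, and Section 5 applies it to teams. Table 1 summarizes the results. They also cover fresh randomness and a single agent. In both cases they remove a factor $\sqrt S$ from the best bounds we know [8, 10], at the price of a larger power of $H$.

| Setting | Source | Regret |
|---|---|---|
| Non-fresh | [10], only for $m\ge\sqrt K$ | $H^2S\sqrt K$ |
| | **Theorem 5, every $m$** | $H^{9/4}\sqrt{S(1+A/m)K}$ |
| | Lower bound [10] | $H\sqrt{SK}+H^{3/2}\sqrt{SAK/m}$ |
| Fresh | [10] | $H\sqrt K+H^2S\sqrt{AK/m}$ |
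| | **Theorem 6** | $H^{9/4}\sqrt{(1+SA/m)K}$ |
| | Lower bound [10] | $H\sqrt K+H^{3/2}\sqrt{SAK/m}$ |

*Table 1: Individual regret with adversarial costs, unknown transitions and bandit feedback, omitting logarithms. The upper bounds of [10] hold with high probability and omit lower-order terms. Ours hold in expectation.*

## 2 Background and Notation

**Episodic adversarial MDPs:** There are $H$ layers with $S$ states each, $A$ actions and a fixed initial state $s_1$. We regard the layer as part of the state, so the set $\mathcal X$ of state-action pairs has size $HSA$. An unknown kernel $P(\cdot\mid x)$ leads from each layer to the next. Before episode $k\in[K]$, an adversary chooses costs $c_k:\mathcal X\to[0,1]$, which may depend on earlier episodes. The $\sigma$-field $\mathcal F_k$ contains $c_k$ and everything before episode $k$, and $\mathbb E_k$ denotes expectation given $\mathcal F_k$.

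**Policies and regret:** Policies are Markov and randomized. For a trajectory $\zeta=(x_1,\dots,x_H)$ with $x_h=(s_h,a_h)$, write $\pi(\zeta)=\prod_h\pi(a_h\mid s_h)$. Let $q^\pi(x)$ and $q^\pi(s)$ be the probabilities that $\pi$ visits $x$ and $s$. Its expected cost in episode $k$ is $J_k(\pi)=\sum_xq^\pi(x)c_k(x)$. An agent that plays $\pi_1,\dots,\pi_K$ has regret
$$R(K)=\max_\pi\ \mathbb E\sum_{k=1}^K\big(J_k(\pi_k)-J_k(\pi)\big).$$
For costs fixed in advance, this is the expected regret against the best policy in hindsight.

**Teams:** All $m$ agents start at $s_1$. After each episode they share their trajectories and the costs along them. With *fresh* randomness, their transitions are independent. With *non-fresh* randomness, one successor is drawn independently for each pair in each episode, and every agent that plays the pair moves to it. In our algorithm all agents use the same policy $\pi_k$ with independent action draws, so they all have the same regret.

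## 3 Adversarial MDPs with Feedback Graphs

A side observation in [4] is a single transition. A teammate provides more, since it continues to the end of the episode. Our side observations are therefore *rollouts*: trajectories from a given pair to layer $H$, together with their costs.

Let $G$ be a known directed graph on $\mathcal X$, and let $\mathcal N(x)$ consist of $x$ and its in-neighbors. Fix an integer $n\ge1$ and define
$$r^\pi(x)=\mathbb P^\pi\big(\zeta\text{ meets }\mathcal N(x)\big),\qquad p^\pi(x)=1-\big(1-r^\pi(x)/3\big)^n .$$
If each of $n$ independent trajectories is kept with probability $1/3$, then $p^\pi(x)$ is the probability that a kept one meets $\mathcal N(x)$. The factor $1/3$ leaves room for rejection sampling. To allow unreliable edges, we also give each pair a known *strength* $g^\pi(x)\in(0,1]$. We abbreviate $q^{\pi_k},r^{\pi_k},p^{\pi_k},g^{\pi_k}$ by $q_k,r_k,p_k,g_k$.

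After choosing $\pi_k$, the learner receives two kinds of feedback, which may depend on each other.

* **(F1)** It receives $n$ trajectories that are independent samples of $\pi_k$ given $\mathcal F_k$.
* **(F2)** For every $x$, it receives a weight $\omega_k(x)\in[0,1/g_k(x)]$ and, if the weight is positive, a rollout $\sigma_k(x)$ from $x$. For every function $f$ of a rollout,
$$\mathbb E_k\big[\omega_k(x)f(\sigma_k(x))\big]=p_k(x)\,\mathbb E^{\pi_k}\big[f(\sigma)\mid\sigma\text{ starts at }x\big].$$

**The relevant graph property:** A number $M$ is a *ratio bound* if every policy with positive action probabilities satisfies
$$\sum_{x:\,q^\pi(x)>0}\frac{q^\pi(x)}{g^\pi(x)\,p^\pi(x)}\le M. \tag{1}$$
Since the denominators are at most one, $M\ge H$.

For example, suppose that $n=1$, edges stay within layers, and a visit to $\mathcal N(x)$ always reveals a rollout from $x$. Take $g=1$ and $\omega_k(x)=\frac13\mathbf 1\{\zeta\text{ meets }\mathcal N(x)\}$. Then three times the size of a maximum acyclic subgraph, the parameter used in [4], is a ratio bound (cf. [1]). To see this, give each $x$ an independent exponential clock of rate $q^\pi(x)$. The pairs that ring before all their in-neighbors form an acyclic set, and $x$ is such a pair with probability $q^\pi(x)/r^\pi(x)$.

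## 4 Graph Regret Bounds for Policy Optimization

Algorithm 1 runs exponential weights at every state. It explores by discounting the costs that lie beyond rarely observed pairs. Given discounts $\beta_k:\mathcal X\to[0,1]$, the discounted cost of a rollout is
$$L_k(x_h,\dots,x_H)=\sum_{i=h}^Hc_k(x_i)\prod_{l=h+1}^{i}\big(1-\beta_k(x_l)\big).$$
Let $Q_k(x)$ be its mean for a rollout of $\pi_k$ from $x$. Then
$$Q_k(x)=c_k(x)+\sum_{s'}P(s'\mid x)V_k(s'),\qquad V_k(s)=\sum_a\pi_k(a\mid s)\big(1-\beta_k(s,a)\big)Q_k(s,a), \tag{2}$$
with $V_k=0$ after layer $H$. All these quantities lie in $[0,H]$. Given a ratio bound $M$, the parameters are
$$\xi=\frac1{8K^2|\mathcal X|},\qquad\Lambda=\ln\frac n\xi\ge2,\qquad\tau=\Big\lceil\frac{\sqrt{MK}}{(H\Lambda)^{3/4}}\Big\rceil,\qquad\eta=\frac1{400(H\Lambda)^{3/2}\tau}.$$

---

**Algorithm 1: Policy optimization with resampling from later episodes**

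Quantities with a nonpositive episode index are zero. For $k=1,2,\dots$:

1. **Policy.** Set
$$\pi_k(a\mid s)\propto\exp\Big(-\eta\sum_{j:\ j+D_j(s,a)<k}\widehat Q_j(s,a)\Big).$$

2. **Active pairs.** Let $C_k(x)=\sum_{j=k-\tau}^{k-1}Z_{j,j}(x)$. Call $x$ *active* if
$$\text{(a) }k>\tau,\qquad\text{(b) }g_k(x)C_k(x)\ge12\Lambda,\qquad\text{(c) }\sum_{j=k-2\tau}^{k-1}U_j(x)\le366H\tau\Lambda .$$

3. **Delays and discounts.** For inactive $x$, set $\beta_k(x)=1$ and $D_k(x)=U_k(x)=\widehat Q_k(x)=0$. For active $x$, set
$$D_k(x)=\Big\lceil\frac{12\Lambda\tau}{C_k(x)}\Big\rceil,\qquad\beta_k(x)=\eta\Big(O_k(x)+\frac{HD_k(x)}{g_k(x)}\Big),$$
where $O_k(x)=\sum_{j:\ j<k\le j+D_j(x)}U_j(x)$.

4. **Play** $\pi_k$. For active $x$, set $Y_k(x)=\omega_k(x)L_k(\sigma_k(x))$ and $U_k(x)=D_k(x)Y_k(x)$.

5. **Resample.** For each $j\ge1$ with $k-\tau\le j\le k$, independently keep each trajectory $\zeta$ of (F1) with probability $\min\{1,\pi_j(\zeta)/(3\pi_k(\zeta))\}$. Let $Z_{j,k}(x)\in\{0,1\}$ indicate whether a kept trajectory meets $\mathcal N(x)$.

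6. **Release.** For each $j$ and each $x$ that was active in episode $j$ with $j+D_j(x)=k$, let $w_j(x)$ be the least $i\in[D_j(x)]$ with $Z_{j,j+i}(x)=1$, or $D_j(x)$ if there is none. Set $\widehat Q_j(x)=w_j(x)Y_j(x)$.

---

The quantity $U_j(x)$ is an upper bound on $\widehat Q_j(x)$ that is known immediately, so $O_k(x)$ bounds the estimates that are still pending. Past counts only determine how long to wait and how much to discount. For those purposes, accuracy up to a constant factor is enough.

**Theorem 1 (Graph regret bound).** *Under (F1) and (F2) with ratio bound $M$, Algorithm 1 satisfies, for every $K$,*
$$R(K)\le1000\,(H\Lambda)^{7/4}\sqrt{MK}.$$

Apart from $M$, the numbers of states and actions enter only through $\Lambda$. The running time is polynomial in $|\mathcal X|$, $n$ and $K$.

We now outline the analysis, with proofs of the lemmas in Appendix A. If $M>K$ or $\sqrt{MK}<(H\Lambda)^{3/4}$, the theorem follows from $R(K)\le HK$. We may therefore assume that
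$$\tau\le K\qquad\text{and}\qquad\tau\le2\sqrt{MK}/(H\Lambda)^{3/4}. \tag{3}$$

The first lemma says that later episodes simulate $\pi_k$. This holds even though their policies may depend on the outcome of episode $k$.

**Lemma 2 (Resampling).** *On every run, for all $x$ and $|k-t|\le\tau$,*
$$q_k(x)\le3q_t(x)+\xi,\qquad p_k(x)\le3p_t(x)+\xi .$$
*If also $t\ge k$, then $p_k(x)-\xi\le\mathbb E_tZ_{k,t}(x)\le p_k(x)$, with equality on the right for $t=k$.*

Thus $w_k(x)$ behaves like a truncated geometric variable, with mean about $1/p_k(x)$. Since $Y_k(x)$ has mean $p_k(x)Q_k(x)$, their product is nearly unbiased for $Q_k(x)$. The discount $\beta_k$ is chosen to absorb the loss that exponential weights suffers from large and delayed estimates. As a result, the discounted values are optimistic in total.

**Lemma 3 (Optimism).** *For every policy $\pi$,*
$$\mathbb E\sum_{k=1}^KV_k(s_1)\le\mathbb E\sum_{k=1}^KJ_k(\pi)+H\Big(\frac{\ln A}{\eta}+1\Big).$$

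It remains to pay for the discounts. They are charged along the learner's own trajectories, which is where the ratio bound enters.

**Lemma 4 (Tightness).**
$$\mathbb E\sum_{k=1}^K\big(J_k(\pi_k)-V_k(s_1)\big)\le3H\tau+\frac{147H\Lambda MK}{\tau}.$$

*Proof of Theorem 1.* Adding Lemmas 3 and 4 and using $\ln A\le\Lambda$ gives
$$R(K)\le404(H\Lambda)^{5/2}\tau+147H\Lambda MK/\tau .$$
By (3) and the definition of $\tau$, this is at most $(808+147)(H\Lambda)^{7/4}\sqrt{MK}$. ∎

## 5 Application of Feedback Graphs: Cooperative RL

We now answer the question from the introduction by constructing the feedback of Section 3 from a team's trajectories.

**Theorem 5 (Non-fresh randomness).** *For every $m\ge1$, a team with non-fresh randomness can run Algorithm 1 with $n=1$ and $M=3HS(1+A/m)$. Every agent then has regret*
$$O\Big(H^{9/4}\sqrt{S(1+A/m)K}\ \ln^{7/4}(2HSAK)\Big).$$

*Proof.* Let $G$ join all pairs that share a state, and use the trajectory of agent 1 for (F1). Then $p^\pi(s,a)=q^\pi(s)/3$. Define the strengths by
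$$\frac1{g^\pi(s,a)}=1+\frac1{m\,\pi(a\mid s)}.$$

Fix an episode $k$ and a pair $(s,a)$ in layer $h$. Write $u=\pi_k(a\mid s)>0$, and let $N$ be the number of agents that reach $s$. If none of them plays $a$, set $\omega_k(s,a)=0$. Otherwise set
$$\omega_k(s,a)=\frac{N}{3m\,\big(1-(1-u)^N\big)},$$
and let $\sigma_k(s,a)$ be the remaining trajectory of the lowest-numbered agent that plays $a$ at $s$.

Since $(1-u)^N\le1/(1+Nu)$,
$$\omega_k(s,a)\le\frac N{3m}\Big(1+\frac1{Nu}\Big)\le\frac1{g_k(s,a)}.$$
Given $N$, some agent plays $a$ with probability $1-(1-u)^N$. Hence
$$\mathbb E_k\,\omega_k(s,a)=\frac{\mathbb E_kN}{3m}=\frac{q_k(s)}3=p_k(s,a).$$
The weight and the selected agent are determined by the team's history through the actions of layer $h$. All later transitions and action draws use randomness independent of that history. Given that history, the selected trajectory is therefore a rollout of $\pi_k$ from $(s,a)$. This proves (F2).

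Finally, each reachable state contributes
$$3\sum_a\pi(a\mid s)\Big(1+\frac1{m\,\pi(a\mid s)}\Big)=3\Big(1+\frac Am\Big)$$
to (1). Theorem 1 now applies. ∎

The proof only needs each agent's next state to have the correct law given the team's history. It thus covers any correlation between simultaneous transitions. If the transitions are independent, the team can also divide the states among its members.

**Theorem 6 (Fresh randomness).** *For every $m\ge1$, a team with fresh randomness can run Algorithm 1 with $n=\min\{m,SA\}$ and $M=4H(1+SA/m)$. Every agent then has regret*
$$O\Big(H^{9/4}\sqrt{(1+SA/m)K}\ \ln^{7/4}(2HSAK)\Big).$$

*Proof.* Let $G$ have no edges, let $g=1$, and use the first $n$ agents for (F1). Keep each of their trajectories independently with probability $1/3$. Let $\omega_k(x)$ indicate whether a kept trajectory visits $x$, and let $\sigma_k(x)$ be the remainder of the first such trajectory. The Markov property gives (F2).

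The inequality $(1-u)^n\le1/(1+nu)$ with $u=q^\pi(x)/3$ gives $q^\pi(x)/p^\pi(x)\le q^\pi(x)+3/n$. The sum in (1) is therefore at most $H+3HSA/n\le M$. ∎

## 6 Comparison to Statistical Lower Bounds

For $K\ge SAH$, Lancewicki et al. [10, Section 4] show that every algorithm has expected regret
$$\Omega\Big(H\sqrt{SK}+\sqrt{H^3SAK/m}\Big),$$
averaged over the agents, on some MDP with non-fresh randomness. Their costs are drawn independently in each episode and shared by all agents. They define a distribution over cost sequences fixed in advance, so the bound applies to our setting.

Together with Theorem 5, this determines the minimax individual regret as
$$\sqrt{\frac{SAK}{\min\{m,A\}}},$$
up to logarithms and powers of $H$. Cooperation gives the full $1/\sqrt m$ improvement until the team has about as many members as there are actions, and the rate then saturates. In particular, the team size needed for saturation does not grow with $K$. Theorem 6 matches the lower bound for fresh randomness in Table 1 in the same sense.

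We do not determine the power of $H$. Our bounds exceed the cited lower bounds by $H^{3/4}$ in the term that depends on $m$, and by $H^{5/4}$ in the other term.

## 7 Related Work

Feedback graphs were introduced for bandits by Mannor and Shamir [13], related to acyclic subgraphs by Alon et al. [1], and brought to stochastic MDPs by Dann et al. [4]. We take from [4] the graph over state-action pairs; their analysis also compares visits with observations. Because we assume rollouts, Theorem 1 does not subsume their results for single transitions.

The closest work is [10], which introduced the cooperative problem. For *known* transitions it obtains regret $\widetilde O(H\sqrt{S(1+A/m)K})$, also by bounding a ratio of visitation to observation probabilities. Our contribution is to retain this dependence on $S$, $A$ and $m$ when those probabilities are unknown.

For one agent with unknown transitions and bandit feedback, Jin et al. [8] obtain $\widetilde O(H^2S\sqrt{AK})$. Luo et al. [12] reach the same dependence on $S$, $A$ and $K$ by policy optimization, and Li et al. [11] give data-dependent bounds. Tiapkin et al. [16] obtain $\mathrm{poly}(H)\sqrt{SAK}$, up to logarithms, under full information.

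Several of our tools have precedents. Running exponential weights at each state goes back to Even-Dar et al. [6]. Waiting times as importance weights are the geometric resampling of Neu and Bartók [14], where the learner can simulate its own sampling distribution. Schneider and Zimmert [15] use rejection sampling to match an earlier policy in contextual bandits.

Ending an episode optimistically at poorly observed pairs is in the spirit of R-max [2] and of the contraction of Cassel and Rosenberg [3]. Passing local stability terms to earlier layers appears in [9, 12]. We handle delays by comparing with a learner that sees estimates early, as in [7]. The concentration step in Lemma 2 is the advanced composition argument of Dwork et al. [5].

## 8 Conclusion

We treated a team as a source of side observations and determined how its regret in an unknown adversarial MDP depends on the numbers of agents, states, actions and episodes. The main step was to draw importance weights from later episodes, which removes the need to estimate the transitions. The optimal dependence on the horizon remains open, as does a high-probability version of Theorem 1.

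## A Analysis of Policy Optimization with Feedback Graphs

For the analysis, continue the algorithm for $\tau$ further episodes with zero costs, so that $\widehat Q_k$ is defined for every $k\le K$. The active set and $\pi_k,D_k,\beta_k,Q_k,V_k$ are $\mathcal F_k$-measurable. We omit the argument $x$ when it is fixed. By (3), $\tau\xi\le1$, and by definition $e^{-\Lambda}=\xi/n$.

### A.1 Stability of the Policies

For an active pair, $12\Lambda\le g_kC_k\le C_k\le\tau$. Hence
$$D_k\le\tau,\qquad D_k\le\frac{13\Lambda\tau}{C_k},\qquad0\le\widehat Q_k\le U_k\le\frac{HD_k}{g_k}\le2H\tau. \tag{4}$$
Condition (c) gives $O_k\le366H\tau\Lambda$. Thus $\beta_k\le367\eta H\tau\Lambda\le1$, and the discounts are well defined.

The sum of $U_j(x)$ over any $2\tau$ consecutive episodes is at most $367H\tau\Lambda$. To see this, apply (c) and (4) at the last of these episodes in which $x$ is active.

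*Proof of Lemma 2.* Let $|k-t|\le\tau$. Since delays are at most $\tau$, the estimates used by only one of $\pi_k$ and $\pi_t$ come from at most $2\tau$ consecutive episodes. Therefore
$$\pi_t(a\mid s)\propto\pi_k(a\mid s)\,e^{-\Delta(s,a)},$$
where $\Delta$ takes values in an interval of length at most $367\eta H\tau\Lambda\le\delta:=(H\Lambda)^{-1/2}$.

Fix the two policies and draw an auxiliary trajectory from $\pi_k$. Let $\ell_h=\ln\big(\pi_k(a_h\mid s_h)/\pi_t(a_h\mid s_h)\big)$. Given the trajectory through $s_h$, the variable $\ell_h$ lies in an interval of length $\delta$. Its conditional mean is $\ln\mathbb E\,e^{-(\Delta-\mathbb E\Delta)}$, which is at most $\delta^2/8$ by Hoeffding's lemma. The Azuma–Hoeffding inequality gives
$$\mathbb P^{\pi_k}\Big(\sum_h\ell_h>\frac{H\delta^2}8+\frac1{\sqrt2}\Big)\le\exp\Big(-\frac1{H\delta^2}\Big)=e^{-\Lambda}.$$
The threshold is below $\ln3$, and $\sum_h\ell_h$ is the log-likelihood ratio of the trajectory. So every set $E$ of trajectories satisfies
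$$\mathbb P^{\pi_k}(E)-e^{-\Lambda}\ \le\ \sum_{\zeta\in E}\min\big\{\mathbb P^{\pi_k}(\zeta),\,3\mathbb P^{\pi_t}(\zeta)\big\}\ \le\ \min\big\{\mathbb P^{\pi_k}(E),\,3\mathbb P^{\pi_t}(E)\big\}. \tag{5}$$
Taking $E=\{\zeta\text{ visits }x\}$ proves the bound on $q_k$.

Now take $E=\{\zeta\text{ meets }\mathcal N(x)\}$, so that $r_k\le3r_t+\xi/n$. The function $\psi(r)=1-(1-r/3)^n$ is increasing, concave and $n$-Lipschitz on $[0,1]$, with $\psi(0)=0$. Hence $p_k=\psi(r_k)\le3\psi(r_t)+\xi$.

Finally, let $t\ge k$. Given $\mathcal F_t$, each of the $n$ trajectories is independently kept for episode $k$ and in $E$ with probability one third of the middle term of (5). That term lies in $[r_k-\xi/n,r_k]$ and equals $r_k$ when $t=k$. Applying $\psi$ completes the proof. ∎

### A.2 High-Probability Arguments

Let $X_j\in[0,1]$ be $\mathcal F_{j+1}$-measurable, and let $\mu_j=\mathbb E_jX_j$. Over any fixed range of indices, each of
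$$\sum_jX_j\le2\sum_j\mu_j+\Lambda,\qquad\sum_jX_j\ge\frac12\sum_j\mu_j-\Lambda \tag{6}$$
fails with probability at most $e^{-\Lambda}\le\xi$. This follows from Markov's inequality, because $\mathbb E_je^{X_j-2\mu_j}\le1$ and $\mathbb E_je^{\mu_j/2-X_j}\le1$.

For $k>\tau$, define the $\mathcal F_k$-measurable event
$$\mathsf E_k(x)=\big\{\tau p_k(x)/6-2\Lambda\le C_k(x)\le6\tau p_k(x)+2\Lambda\big\}.$$

**Lemma 7.** *Fix $x$ and $k>\tau$.*

1. *The event $\mathsf E_k(x)$ fails with probability at most $2\xi$.*
2. *On $\mathsf E_k(x)$, if condition (b) fails, then $g_kp_k\le84\Lambda/\tau$.*
3. *On $\mathsf E_k(x)$, if $x$ is active, then $(p_k-\xi)D_k\ge\Lambda$ and $p_kD_k\le91\Lambda$.*
4. *Condition (c) fails with probability at most $5\tau\xi$.*

*Proof.* By Lemma 2, on every run,
$$\frac{\tau p_k-1}3\le\sum_{j=k-\tau}^{k-1}p_j\le3\tau p_k+1.$$
Part 1 follows from (6) with $X_j=Z_{j,j}$ and from $\Lambda\ge2$. Part 2 follows from $g_k\tau p_k\le6(g_kC_k+2\Lambda)$.

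For part 3, an active pair has $C_k\ge12\Lambda\ge24$. Thus $\tau p_k\le6C_k+12\Lambda\le7C_k$, and (4) gives $p_kD_k\le91\Lambda$. Also
$$\tau(p_k-\xi)\ge\frac{C_k-2\Lambda}6-1\ge\frac{5C_k}{36}-\frac{C_k}{24}\ge\frac{C_k}{12},$$
which gives $(p_k-\xi)D_k\ge\Lambda$.

For part 4, let $X_j=U_j\mathbf 1\{\mathsf E_j(x)\}/(2H\tau)$ for $j>\tau$, and $X_j=0$ otherwise. For an active pair, (F2) gives $\mathbb E_jU_j=D_jp_jQ_j$. By part 3, $\mathbb E_jX_j\le91\Lambda/(2\tau)$. Hence (6) gives $\sum_{j=k-2\tau}^{k-1}X_j\le183\Lambda$, except with probability $\xi$. The events $\mathsf E_j(x)$ in this range all hold, except with probability $4\tau\xi$. Together these facts imply (c). ∎

### A.3 Bias of the Estimates

**Lemma 8.** *For all $k\le K$ and $x$, we have $\mathbb E_k\widehat Q_k(x)\le Q_k(x)+H\tau\xi$. If $x$ is active and $\mathsf E_k(x)$ holds, then also $\mathbb E_k\widehat Q_k(x)\ge Q_k(x)-H\xi$.*

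*Proof.* If $x$ is inactive or $p_k=0$, then $\widehat Q_k=0$ almost surely and the upper bound holds. By Lemma 7(3), the lower bound is not claimed in these cases. So let $x$ be active with $p_k>0$.

Condition on $\mathcal F_{k+1}$, which fixes $Y_k$. Let $\theta$ be the conditional probability that $Z_{k,k+i}=1$ for some $i\in[D_k]$. The event $\{w_k\ge i\}$ is $\mathcal F_{k+i}$-measurable. Decomposing by the first success gives
$$\theta=\mathbb E_{k+1}\sum_{i=1}^{D_k}\mathbf 1\{w_k\ge i\}\,\mathbb E_{k+i}Z_{k,k+i}.$$
Lemma 2 and $w_k\le\tau$ now imply
$$\theta\le p_k\,\mathbb E_{k+1}w_k\le1+\tau\xi .$$
On $\mathsf E_k(x)$, Lemmas 2 and 7(3) also give $1-\theta\le e^{-(p_k-\xi)D_k}\le\xi$.

These bounds hold for every outcome of episode $k$. Multiply them by $Y_k/p_k\ge0$ and apply $\mathbb E_k$. Both claims follow from $\mathbb E_kY_k=p_kQ_k$ and $Q_k\le H$. ∎

### A.4 Optimism of the Discounted Values

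*Proof of Lemma 3.* Fix a state $s$ and an action $a^\star$, and omit $s$ from the notation. Define
$$W_k=\sum_a\exp\Big(-\eta\sum_{j\le k}\widehat Q_j(a)\Big),\qquad\rho_k(a)=\frac1{W_k}\exp\Big(-\eta\sum_{j\le k}\widehat Q_j(a)\Big).$$
By Jensen's inequality,
$$\ln\frac{W_{k-1}}{W_k}=\ln\sum_a\rho_k(a)e^{\eta\widehat Q_k(a)}\ge\eta\sum_a\rho_k(a)\widehat Q_k(a).$$
Summing over $k$ and using $W_0=A$ gives
$$\sum_{k=1}^K\sum_a\rho_k(a)\widehat Q_k(a)\le\sum_{k=1}^K\widehat Q_k(a^\star)+\frac{\ln A}\eta .$$

The distribution $\rho_k$ differs from $\pi_k$ by including the pending estimates and $\widehat Q_k$. These are nonnegative, so they can only decrease the normalizer. For an active action, (4) yields
$$\rho_k(a)\ge\pi_k(a)\,e^{-\eta(O_k(a)+\widehat Q_k(a))}\ge\pi_k(a)\big(1-\beta_k(a)\big).$$
For an inactive action the right side is zero. Hence, on every run,
$$\sum_{k=1}^K\sum_a\pi_k(a)\big(1-\beta_k(a)\big)\widehat Q_k(a)\le\sum_{k=1}^K\widehat Q_k(a^\star)+\frac{\ln A}\eta. \tag{7}$$

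The coefficients on the left are $\mathcal F_k$-measurable and vanish for inactive actions. By Lemmas 7(1) and 8, the $k$th term on the left has expectation at least $\mathbb EV_k(s)-H\xi-2AH\xi$. The $k$th term on the right has expectation at most $\mathbb EQ_k(s,a^\star)+H\tau\xi$. Since $KH\xi(\tau+1+2A)\le1$, we obtain
$$\sum_{k=1}^K\mathbb EV_k(s)\le\sum_{k=1}^K\mathbb EQ_k(s,a^\star)+\frac{\ln A}\eta+1 .$$

Write $\bar V=\sum_k\mathbb EV_k$ and $\bar c=\sum_k\mathbb Ec_k$. By (2), every pair $(s,a)$ satisfies
$$\bar V(s)\le\bar c(s,a)+\sum_{s'}P(s'\mid s,a)\bar V(s')+\frac{\ln A}\eta+1 .$$
Multiply by $q^\pi(s,a)$ and sum over all pairs. The values telescope to $\bar V(s_1)$, and $\sum_xq^\pi(x)=H$. This proves the lemma. ∎

### A.5 Tightness of the Discounted Values

*Proof of Lemma 4.* Unrolling (2) gives
$$J_k(\pi_k)-V_k(s_1)=\mathbb E^{\pi_k}\sum_{i=1}^Hc_k(x_i)\Big(1-\prod_{l\le i}\big(1-\beta_k(x_l)\big)\Big)\le H\sum_xq_k(x)\beta_k(x). \tag{8}$$
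The left side is also at most $H$, so the first $\tau$ episodes contribute at most $H\tau$. We split $\mathbb E\sum_{k=\tau+1}^K\sum_xq_k(x)\beta_k(x)$ into four parts.

**(A) Failure events.** By Lemma 7, the probability that $\mathsf E_k(x)$ or condition (c) fails is at most $7\tau\xi$. These terms contribute at most $7K|\mathcal X|\tau\xi\le1$.

**(B) Rarely observed pairs.** Suppose that $\mathsf E_k(x)$ holds and condition (b) fails. By Lemma 7(2),
$$q_k\beta_k=q_k\le\frac{84\Lambda}\tau\cdot\frac{q_k}{g_kp_k}.$$
By (1), these terms contribute at most $84\Lambda MK/\tau$.

In all remaining terms, $x$ is active and $\mathsf E_k(x)$ holds. We treat the two summands of $\beta_k(x)$ separately.

**(C) Current estimates.** By Lemma 7(3),
$$\frac{\eta Hq_kD_k}{g_k}\le91\eta H\Lambda\,\frac{q_k}{g_kp_k}.$$
These terms contribute at most $91\eta H\Lambda MK$.

**(D) Pending estimates.** Exchanging sums and using Lemma 2, for each $x$,
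$$\eta\sum_{k\le K}q_kO_k\le\eta\sum_{j\le K}U_jD_j\,(3q_j+\xi).$$
Only episodes $j$ in which $x$ is active contribute. On $\mathsf E_j(x)$, (F2) and Lemma 7(3) give
$$\mathbb E_j[3q_jD_jU_j]\le3Hq_jp_jD_j^2\le3\cdot91^2H\Lambda^2\,\frac{q_j}{g_jp_j}.$$
By (4), $\eta U_jD_j\le\tau$. The terms containing $\xi$ and those where $\mathsf E_j(x)$ fails therefore add at most $7K|\mathcal X|\tau\xi\le1$ in expectation. Thus (D) contributes at most $24843\,\eta H\Lambda^2MK+1$.

By the choice of $\eta$, parts (C) and (D) together are at most
$$25000\,\eta H\Lambda^2MK+1\le63\Lambda MK/\tau+1.$$
The four parts sum to at most $147\Lambda MK/\tau+2$. Multiplying by $H$ as in (8) and adding the first $\tau$ episodes proves the lemma. ∎
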